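# Distributionally Robust Constrained Reinforcement Learning under Arbitrary State Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a Bellman operator must be to compute best responses in distributionally robust constrained RL (DRC-RL). Zhang et al. (2024) compute them for R-contamination sets with a fail state by shortening the horizon. For general uncertainty sets they exclude exact greedy operators on the original state space, and suggest state augmentation as a remedy.

We determine the cost of that remedy for all monotone dynamic programs, with no complexity assumption. With $S$ states, $m$ constraints and accuracy $\varepsilon$, the worst-case number of operations is $(1/\varepsilon)^{(1\pm o(1))mS}$. For R-contamination sets, removing the fail state already forces half of this exponent. We also find the exact approximation ratio available at subexponential cost for these sets. At discount $\gamma$ and contamination level $\beta$, it is $\min\{m+1,\ 1+\gamma\beta/(1-\gamma)\}$. The same ratio is optimal for arbitrary polynomial-time algorithms unless P = NP.

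## 1 Introduction

A deployed policy often has to respect safety or budget constraints in an environment that differs from its training model. Each requirement alone yields to dynamic programming. Robust value iteration handles rectangular model uncertainty (Iyengar, 2005), and a Lagrange multiplier turns a constrained problem into a sequence of ordinary ones (Le et al., 2019).

DRC-RL imposes both requirements. Zhang et al. (2024) obtain strong duality for it by mixing deterministic policies, which reduces the problem to a best-response subroutine. They implement the subroutine for R-contamination sets with a fail state. They also prove that, in general, no $\gamma$-contraction that is linear in the policy has every policy's Lagrangian value as its fixed point.

That impossibility rests on a two-state example. It says nothing about operators that are approximate, that are correct only at the optimum, or that act on a larger state space. The last option is the one Zhang et al. propose. Can it restore efficient dynamic programming?

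We answer this using one property shared by standard, robust and regularized Bellman operators: they are assembled from monotone operations. Iterating such an operator gives a monotone real circuit, and we prove sharp size bounds for these circuits. Our contributions are as follows.

- For general uncertainty sets, Section 3 gives lower and upper bounds whose exponents match, including the leading constant. An augmented state needs $\Omega(mS\log(1/\varepsilon))$ bits, whereas a vector of remaining budgets has $O(m\log(1/\varepsilon))$.
- For R-contamination sets, Section 4 shows that the fail state cannot be dropped, even with one constraint, and determines the optimal approximation ratio without it. Whenever $m\ge\gamma\beta/(1-\gamma)$, shortening the horizon as though a fail state existed attains this ratio.
- Section 5 shows that an exponent of at least $(1-o(1))m$ remains when deterministic policies may use memory.

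**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{avg}$ for a uniform average, and $v(\mu)=\langle\mu,v\rangle$.

## 2 Preliminaries and Problem Formulation

**Robust Markov Decision Process.** An *environment* is a tuple $(\mathcal S,\mathcal A,\mathcal P,\gamma,\mu)$ with $S$ states, $A$ actions, discount $\gamma\in(0,1)$ and initial distribution $\mu$. Each pair $(s,a)$ has a nonempty compact set $\mathcal P_{s,a}$ of next-state distributions, with backup $\sigma_{s,a}(v)=\min_{p\in\mathcal P_{s,a}}\langle p,v\rangle$.

The *criteria* are a reward $g_0=r$ and constraint functions $g=(g_1,\dots,g_m)$, all tables $\mathcal S\times\mathcal A\to[0,1]$. For a deterministic stationary policy $\pi$, the robust value $V_i^\pi$ is the unique solution of
$$V_i^\pi(s)=g_i(s,\pi(s))+\gamma\,\sigma_{s,\pi(s)}(V_i^\pi).$$

**DRC-RL and its Best Response.** Following Zhang et al., we maximize $V_0(\mu)$ subject to $V_i(\mu)\ge\tau_i$ over mixtures of these policies. The value of a mixture is the average of the robust values of its components. For $\lambda\ge0$, the dual function is, up to the constant $-\lambda^\top\tau$, the best-response value
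$$F(r,g)=\max_\pi\Big\{V_0^\pi(\mu)+\sum_{i=1}^m\lambda_iV_i^\pi(\mu)\Big\}.$$
All our lower bounds use $\lambda=(1,\dots,1)$. Zhang et al. print a minus sign before $\lambda$, but constraints $V_i\ge\tau_i$ call for a plus. Theorem 4.1 holds with either sign.

**Monotone Programs.** Fix the environment and $\lambda$.

**Definition 2.1.** A *program* is a sequence of real quantities. Each is an entry of $r$ or $g$, a constant, or a *step* $\varphi(u,v)$, where $u,v$ are earlier quantities and $\varphi:\mathbb R^2\to\mathbb R$ is nondecreasing in both arguments. The last quantity is the output, and the *size* is the number of steps.

A program is *$\varepsilon$-accurate* if its output is within $\varepsilon$ of $F(r,g)$ for all tables. It is *$\varepsilon$-accurate for $g$* if this holds for that one $g$ and all $r$.

Programs are the monotone real circuits of Pudlák (1997) and Haken and Cook (1999). Steps include sums, nonnegative scalings, maxima, minima, log-sum-exp, clipping and rounding. They need not be continuous or computable. A program that only has to be accurate for $g$ may use unlimited preprocessing of the environment and of $g$.

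For fixed $\gamma$ and $\lambda$, value iteration is an $\varepsilon$-accurate program of size $\mathrm{poly}(S,A,m)\log(1/\varepsilon)$ in three settings:

- constrained RL without uncertainty;
- robust RL without constraints, when the backups have polynomial size;
- R-contamination with a *fail state*, meaning a state that is absorbing under every kernel and pays zero in every criterion.

## 3 DRC-RL with General Uncertainty Sets

Section 3.1 gives a dynamic program for arbitrary uncertainty sets, and Section 3.2 shows that its exponent is optimal. The proofs are in Appendix A.

### 3.1 An Operator on an Augmented State Space

We augment the state with a guess $u=(u_1,\dots,u_m)$ of the entire value function of every constraint, rounded to a grid. For each guess, we keep the actions that approximately sustain it and run robust value iteration on the reward alone.

**Theorem 3.1.** *Let $H=1/(1-\gamma)$ and $\varepsilon\le1/2$. If each backup $\sigma_{s,a}$ takes at most $L_\sigma$ steps, there is an $\varepsilon$-accurate program of size*
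$$\big(1+2H^2\|\lambda\|_1/\varepsilon\big)^{mS}\cdot O\big(SA(m+L_\sigma)H\log(2H/\varepsilon)\big).$$

### 3.2 A Matching Lower Bound

Guessing $mS$ numbers looks wasteful, but no fixed fraction of them can be saved.

**Theorem 3.2.** *Fix $m\ge1$ and $\gamma,\delta\in(0,1)$. There are $\varepsilon_0,S_0,C>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $S\ge S_0$. There are an environment and a table $g$ for which every program that is $\varepsilon$-accurate for $g$ has size at least*
$$(1/\varepsilon)^{(1-\delta)mS}.$$
*The environment has $S$ states, at most $(S/\varepsilon)^C$ actions, and polytope uncertainty sets with $L_\sigma\le C\log S$. All the hard instances have a fail state.*

Thus, with polynomially many actions and polynomial-size backups, the worst-case size is $(1/\varepsilon)^{(1\pm o(1))mS}$. No relation between $S$ and $\varepsilon$ is needed. In particular, the size is $2^{\Omega(S)}$ at constant accuracy with one constraint.

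The consequence for operators is as follows.

**Corollary 3.3.** *Take the environment and $g$ of Theorem 3.2. Let $\mathcal Z$ be any finite set, $\bar\mu$ a distribution on it, and $\mathcal T$ an operator on $\mathbb R^{\mathcal Z}$ such that $\mathcal Tv$ is computed from $(v,r)$ in $L$ steps. Suppose that, for every $r$, the operator is a sup-norm $\bar\gamma$-contraction whose fixed point satisfies $\|v^*\|_\infty\le\bar V$ and $|v^*(\bar\mu)-F|\le\varepsilon/2$, where $\bar V\ge1$. Then*
$$|\mathcal Z|+L\Big\lceil\frac{\log(2\bar V/\varepsilon)}{1-\bar\gamma}\Big\rceil\ \ge\ (1/\varepsilon)^{(1-\delta)mS}.$$

For example, consider an augmented MDP on $\mathcal Z$ with action set $\mathcal A$. Let its transitions depend arbitrarily on $\mathcal P$ and $g$, and let each of its rewards be a nondecreasing function of an entry of $r$. Budget augmentation (Sootla et al., 2022) has this form once discretized. Here $L=O(|\mathcal Z|^2A)$, so for fixed $\bar\gamma$ and $\bar V$ we get $\log|\mathcal Z|=\Omega(mS\log(1/\varepsilon))$. This is a statement about the operator, so it does not matter whether value iteration or policy iteration is used to solve it.

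Compared with the impossibility theorem of Zhang et al., Corollary 3.3 adds the hypothesis of monotone steps. It drops linearity, exactness, correctness for suboptimal policies and the restriction to $\mathcal S$.

The polytopes in Theorem 3.2 are built for the proof, and its policies are stationary. Two questions remain.

- **(Q1)** What can be achieved for R-contamination sets when there is no fail state?
- **(Q2)** Does the exponential cost disappear if policies may use memory?

Sections 4 and 5 take these in turn.

## 4 DRC-RL with R-Contamination Uncertainty Sets

To answer (Q1), let $\mathcal P_{s,a}$ consist of all distributions $(1-\beta)P^o_{s,a}+\beta\nu$, where $P^o$ is the nominal kernel, $\nu$ is arbitrary and $\beta\in(0,1)$. Put
$$\gamma'=\gamma(1-\beta),\qquad \kappa=\frac{\gamma\beta}{1-\gamma}.$$
Let $U_i^\pi$ be the nominal value of $\pi$ at the shortened discount $\gamma'$. Substitution into the robust Bellman equation gives the known identity (cf. Wang and Zou, 2022)
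$$V_i^\pi(s)=U_i^\pi(s)+\kappa\min_{s'}U_i^\pi(s').\tag{1}$$
A fail state makes the last term vanish. Without one, that term alone produces half of the general exponent. The proofs for this section are in Appendix B.

**Theorem 4.1.** *Fix $m\ge1$ and $\gamma,\beta,\delta\in(0,1)$. There are $\varepsilon_0,S_0,C>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $S\ge S_0$. There are an R-contamination environment with $S$ states and at most $(S/\varepsilon)^C$ actions, and a table $g$, for which every program that is $\varepsilon$-accurate for $g$ has size at least*
$$(1/\varepsilon)^{(1-\delta)mS/2}.$$

Since small additive error is out of reach, we turn to ratios. A program has *ratio $\alpha$ with slack $\varepsilon$* if its output lies in $[F/\alpha-\varepsilon,\ F]$ for all tables $(r,g)$. Define
$$\alpha^*=\min\{m+1,\ 1+\kappa\}.$$

**Theorem 4.2.** *Fix $m\ge1$ and $\gamma,\beta\in(0,1)$.*

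1. *For fixed $\lambda$ and every $\varepsilon\le1/2$, every R-contamination environment has a program of ratio $\alpha^*$, slack $\varepsilon$ and size $O(S^2A\log(1/\varepsilon))$.*
2. *For every $1\le\alpha<\alpha^*$ there are $c,C,\varepsilon_0>0$ with the following property. For all large $S$, some R-contamination environment with $S$ states and at most $S^C$ actions has no program of ratio $\alpha$, slack $\varepsilon_0$ and size below $2^{cS}$.*

The ratio $1+\kappa$ comes from the shortened-horizon operator of Zhang et al. It equals the original effective horizon divided by the shortened one. The ratio $m+1$ comes from optimizing one criterion at a time. Any constant improvement on the better of the two raises the cost from polynomial to exponential.

Giving up monotonicity does not move this threshold.

**Theorem 4.3.** *Fix $m\ge1$, rational $\gamma,\beta\in(0,1)$ and $1\le\alpha<\alpha^*$. For some constant $\tau>0$, it is NP-hard to distinguish the following two kinds of R-contamination instances:*

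- *some deterministic policy has $V_i^\pi(\mu)\ge\tau$ for all $i=0,\dots,m$;*
- *every mixture has $\operatorname{avg}_iV_i(\mu)<\tau/\alpha$.*

Hence approximating $F$ within $\alpha$ is NP-hard. Since (1) evaluates policies in polynomial time, so is finding, for a feasible instance, a mixture that attains a $1/\alpha$ fraction of the optimal reward and of every threshold.

## 5 On the Intractability of Policies with Memory for DRC-RL

A greedy policy on an augmented space acts on the original problem as a deterministic policy with memory. One could therefore change the target and maximize over all deterministic history-dependent policies. The bounds above do not apply to that target. Nevertheless, the answer to (Q2) is negative when there are many constraints. The proof is in Appendix C.

**Theorem 5.1.** *Fix $\gamma,\delta\in(0,1)$. There are $\varepsilon_0,m_0,C>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $m\ge m_0$. There are an environment with at most $m$ states and $(m/\varepsilon)^C$ actions, and a table $g$, such that every program that approximates the history-dependent best-response value within $\varepsilon$ for this $g$ has size at least*
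$$(1/\varepsilon)^{(1-\delta)m}.$$
*In the hard instances, every trajectory reaches a fail state within two steps, and $\sum_{i\ge1}V_i^\pi(\mu)\le1$ for every policy.*

## 6 Related Works

**Hardness of DRC-RL.** The closest result is the operator impossibility of Zhang et al. (2024). Kitamura et al. (2026) prove NP-hardness of feasibility for stationary policies with finite $(s,a)$-rectangular sets. Hahn et al. (2017) prove PSPACE-hardness for multi-objective interval MDPs. The latter two works allow randomized policies, so our results do not contain theirs. None of the three gives an unconditional size bound, a tight exponent or a tight ratio.

**State Augmentation.** Sootla et al. (2022) append a safety budget to the state. Ganguly and Ghosh (2025) do so for robust constrained MDPs and compete with policies that meet the constraint along every trajectory. Their benchmark differs from $F$, so their guarantees are consistent with our bounds.

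**Monotone Circuits.** Circuit lower bounds for dynamic programming are surveyed by Jukna (2015). Lemma A.2 below is a version of the approximation method of Razborov (1985), and its treatment of real-valued gates follows the idea of Pudlák (1997).

The use of spread families and their cores comes from work on robust sunflowers (Rossman, 2014; Alweiss et al., 2021; Cavalar et al., 2022). Related Boolean arguments appear in Błasiok and Meierhöfer (2025) and Sheshadri (2026). Lifting is another route to bounds for real circuits (Garg et al., 2018). We claim no novelty for the general method. Our contributions are consistency problems for which it loses almost nothing in the exponent, their embeddings into DRC-RL, and the matching upper bounds.

## 7 Conclusion

State augmentation can restore a monotone Bellman operator for DRC-RL, but in the worst case it costs as much as enumerating all constraint value functions. For R-contamination sets, the fail state separates polynomial from exponential size, and $\alpha^*$ is the exact ratio achievable at subexponential size without it.

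Three questions remain open. For R-contamination, we place the accuracy exponent between $mS/2$ and $mS$ without closing the gap. Our bounds do not cover policies that randomize afresh at each step. Finally, the unconditional bounds require a correct value, so they do not cover operators with wrong values but good greedy policies, although Theorem 4.3 still limits efficient ones.

## A Proofs for Section 3: DRC-RL with General Uncertainty Sets

### A.1 Proof of Theorem 3.1

For $\lambda=0$, use robust value iteration. Otherwise let $\Delta=\varepsilon/(2H\|\lambda\|_1)$. Let $u=(u_i(s))_{i\in[m],s\in\mathcal S}$ range over arrays with entries in $\{0,\Delta,2\Delta,\dots\}\cap[0,H]$.

For each $u$, set $\chi(s,a)=1$ if
$$g_i(s,a)\ge u_i(s)-\gamma\sigma_{s,a}(u_i)-\Delta\quad\text{for all }i\in[m],$$
and set $\chi(s,a)=0$ otherwise. The right sides are constants, so this takes $O(m)$ steps. Call an action *kept* if $\chi(s,a)=1$. Starting from $v^0=0$, run $K=\lceil H\log(2H/\varepsilon)\rceil$ rounds of
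$$v^{k+1}(s)=\max_a\min\{r(s,a)+\gamma\sigma_{s,a}(v^k),\ H\chi(s,a)\}.$$
If every state has a kept action, this is robust value iteration on the kept actions. The program outputs the maximum over $u$ of the score
$$\min\Big\{v^K(\mu)+\sum_i\lambda_iu_i(\mu),\ \ (1+\|\lambda\|_1)H\min_s\max_a\chi(s,a)\Big\}.$$
Its size is as stated.

**The output is at most $F+\varepsilon$.** If some state has no kept action, the score is $0$. Otherwise let $\pi$ be optimal for $r$ among policies that use kept actions, so $v^K\le V_0^\pi$. Iterating the inequality that defines $\chi$ gives $u_i\le V_i^\pi+\Delta H$. The score is therefore at most $F+\varepsilon/2$.

**The output is at least $F-\varepsilon$.** Let $\pi$ attain $F$, and let $u_i$ be $V_i^\pi$ rounded down to the grid. All actions of $\pi$ are kept, so $v^K\ge V_0^\pi-\gamma^KH$. The score is at least $F-\varepsilon/2-\|\lambda\|_1\Delta\ge F-\varepsilon$. ∎

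### A.2 Proof of Theorem 3.2

#### A.2.1 Preliminary

Let $\Omega$ be a finite set. A *$p$-random* subset of $\Omega$ contains each element independently with probability $p$. A *program on $\Omega$* computes a function of $x\subseteq\Omega$, and each of its inputs is a nondecreasing function of one membership bit of $x$.

Our reductions make every table entry either a constant or such a function. They therefore turn a program for $F$ into a program on $\Omega$ of the same size.

**Lemma A.1.** *Let $k,\ell\ge1$ be integers and $R=2k\ell/p$. Let $T$ be a random set of size at most $k$ with $\Pr[K\subseteq T]\le R^{-|K|}$ for all $K$. Then a $p$-random set contains some outcome of $T$ with probability at least $1-2^{-\ell}$.*

*Proof.* Let $W'$ be $p'$-random with $p'=p/\ell$, and put $Z=\mathbb E_T\big[p'^{-|T|}\mathbf 1[T\subseteq W']\big]$. Then $\mathbb EZ=1$. With $T'$ an independent copy of $T$,
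$$\mathbb EZ^2=\mathbb E\,p'^{-|T\cap T'|}\le\mathbb E_T\sum_{K\subseteq T}(p'R)^{-|K|}\le\Big(1+\frac1{2k}\Big)^k<2.$$
So $\Pr[Z>0]\ge1/2$. The union of $\ell$ independent copies of $W'$ is random with density at most $p$, which gives the claim. ∎

**Lemma A.2.** *Let a program on $\Omega$ of size $L$ compute $f$. Let $Y$ be a random set, let $W$ be $p$-random, let $w,\ell\ge1$ be integers, and let $\theta\in\mathbb R$. Suppose that $f(Y)>\theta$ always, and that $\Pr[f(W\cup K)\le\theta]\ge1/2$ whenever $|K|\le w$. Put*
$$R=4w\ell/p,\qquad \rho=\max_{w<|K|\le2w}R^{|K|}\Pr[K\subseteq Y].$$
*Then*
$$L\ge\min\Big\{\frac1\rho,\ \ 2^{\ell-1}\Big(\frac p{1+|\Omega|}\Big)^w\Big\}.$$

*Proof.* A *form* is a function $x\mapsto\max\{c_K:K\subseteq x,\ |K|\le w\}$ with real coefficients $c_K$. Inputs and constants are forms. We assign a form to each step in turn.

Consider a step $\varphi(u,v)$ whose arguments have been assigned forms $\tilde u,\tilde v$, and put $h=\varphi(\tilde u,\tilde v)$. The function $h$ is monotone. Every $x$ contains a set $T(x)$ of size at most $2w$ with $h(T(x))=h(x)$, namely the union of the two maximizing sets. Assign to the step the form $\tilde h$ with coefficients
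$$c_K=\max\{t:\Pr[h(W\cup K)\ge t]\ge1-2^{-\ell}\}.$$

*Overestimates on $W$.* If $\tilde h(W)>h(W)$, then some $K\subseteq W$ with $|K|\le w$ has $h(W\cup K)<c_K$. This has probability at most $(1+|\Omega|)^w2^{-\ell}$.

*Underestimates on $Y$.* We claim that the event $E=\{\tilde h(Y)<h(Y)\}$ has probability at most $\rho$. Suppose not. Let $T$ be distributed as $T(Y)$ given $E$, and choose $K$ to maximize $R^{|K|}\Pr[K\subseteq T]$.

The maximum is at least $1$, by taking $K=\emptyset$. Sets with $w<|K|\le2w$ give at most $\rho/\Pr[E]<1$, and larger sets give $0$. Hence $|K|\le w$.

By maximality, $T\setminus K$ conditioned on $K\subseteq T$ satisfies the hypothesis of Lemma A.1 with $k=2w$. So with probability at least $1-2^{-\ell}$, the set $W\cup K$ contains $T(y)$ for some outcome $y$ in $E$ with $K\subseteq T(y)$. Among all such outcomes, let $y^*$ minimize $h(y)$. Then $c_K\ge h(y^*)$. Since $K\subseteq y^*$, we get $\tilde h(y^*)\ge h(y^*)$, which contradicts $y^*\in E$.

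*Conclusion.* Suppose $L<1/\rho$. Then some outcome $y$ is underestimated at no step. By induction and monotonicity, the final form satisfies $\tilde f(y)\ge f(y)>\theta$. So there is a set $K$ with $|K|\le w$ such that $\tilde f>\theta$ on all supersets of $K$.

The event $\{K\subseteq W,\ f(W)\le\theta\}$ has probability $p^{|K|}\Pr[f(W\cup K)\le\theta]\ge p^w/2$. On this event $\tilde f(W)>f(W)$, so some step overestimates. Therefore $L(1+|\Omega|)^w2^{-\ell}\ge p^w/2$. ∎

#### A.2.2 A hard consistency problem

A *system* has $n$ variables with values in $\Sigma$, and $N$ checks with $B$ slots each. Slot $(c,b)$ points at a variable $j(c,b)$. Check $c$ reads variables through a map $\psi_c:\Sigma\to\Gamma$. For an assignment $z\in\Sigma^n$, put
$$y_c(z)=\big(\psi_c(z_{j(c,b)})\big)_{b\in[B]},\qquad Y(z)=\{(c,y_c(z)):c\in[N]\}.$$
Thus $Y(z)$ is a subset of $\Omega=[N]\times\Gamma^B$.

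Given $x\subseteq\Omega$, a tuple $a$ is *allowed* at $c$ if $(c,a)\in x$. Given also $z$ and tuples $(a_c)_c$, slot $(c,b)$ is *good* if $a_c$ is allowed and $a_{c,b}=y_c(z)_b$. Otherwise it is *bad*. Let $\operatorname{val}(x)$ be the largest fraction of good slots over all $z$ and $(a_c)_c$.

A program *separates at level $s$* if, for some $\theta$, its output exceeds $\theta$ on every $Y(z)$ and is at most $\theta$ whenever $\operatorname{val}(x)\le s$.

For the next proposition, $\Sigma=\{0,\dots,q-1\}^t$ and each check has a *type* $\omega_c\in[d]$. We use two readings.

- **Full:** $\Gamma=\Sigma$ and $\psi_c$ is the identity.
- **Linear:** $\Gamma=\{0,\dots,td^tq-1\}$ and $\psi_c(v)=\sum_{i=1}^t\omega_c^{\,i-1}v_i$.

In both cases, readings by $t$ checks of distinct types determine a variable. In the linear case this is invertibility of a Vandermonde matrix.

**Proposition A.3.** *Fix $t\ge1$ and $\delta\in(0,1)$. There are constants $d,\xi,C,M_0>0$ such that the following holds for all integers $M,q\ge M_0$ and either reading. There is a system with $n+N\le M$ and $|\Gamma|^B\le(Mq)^C$ for which separating at level $1-\xi$ requires size at least $q^{(1-\delta)tM}$.*

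*Proof.* **Parameters.** Put
$$J=\lceil21/\delta\rceil,\quad d=2tJ,\quad\zeta=\frac1{2dJ},\quad D=\frac2{\zeta^2},\quad\xi=\frac1{8D}.$$
Let $k$ be the least integer with $k\ge J$ and $X:=q^{tk}\ge M$. Then $k\le J+\log_2M$ and $X\le q^{tJ}M$. Let $N$ be the largest multiple of $1/\zeta$ with $(k+1)N\le M$, and set
$$n=kN,\qquad B=Dk,\qquad w=N/J.$$
There are $X^N$ assignments. For large $M_0$ we have $n\ge(1-2/J)M$, $2^D\le q$ and $|\Gamma|\le q^{2t}$. In particular, $|\Gamma|^B\le X^{2D}\le(Mq)^C$.

**Wiring.** Choose all pointers independently and uniformly. The probability that some $\zeta N$ checks all miss some $\zeta n$ variables is at most $2^{N+n}e^{-\zeta^2NB}\le(4/e^2)^n<1$. Fix pointers for which this does not happen. Give each type to $N/d$ checks.

**Positive inputs.** Consider any set of more than $w$ checks. Call a type *heavy* if at least $\zeta N$ of these checks have it. The other types account for fewer than $d\zeta N=w/2$ checks, so at least $(w/2)/(N/d)=t$ types are heavy.

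The checks of each heavy type miss fewer than $\zeta n$ variables. The readings of the set therefore determine all but at most $t\zeta n\le n/J$ variables. Let $Y=Y(z)$ for uniform $z$. A subset of $Y$ has at most one element per check, so
$$\Pr[K\subseteq Y]\le X^{-(1-1/J)N}\quad\text{whenever }|K|>w.\tag{2}$$

**Negative inputs.** Let $W$ be $p$-random with $p=X^{-6}$. Call $c$ *lucky* for $z$ if $W$ allows a tuple at $c$ that differs from $y_c(z)$ in fewer than $k/2$ slots. There are at most $2^B|\Gamma|^{k/2}\le X^2$ such tuples. So checks are lucky independently, each with probability at most $X^{-4}$.

The probability that some $z$ has at least $N/2$ lucky checks is at most $X^N2^NX^{-2N}\le1/2$. Suppose this does not happen, and let $|K|\le w\le N/4$. For every $z$, at least $N/4$ checks are neither lucky nor touched by $K$. Whatever tuples are chosen, each of these checks has at least $k/2=B/(2D)$ bad slots. Hence $\operatorname{val}(W\cup K)\le1-\xi$.

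**Applying Lemma A.2.** Take $\ell=X^2$. Since $4w\le N\le X$, we have $R\le X^9$. By (2), $\rho\le X^{-(1-19/J)N}$. The second term in the lemma is at least $2^{X^2-1}X^{-(2D+8)N}$, which exceeds $X^N$ for large $M_0$. Therefore
$$L\ge q^{(1-19/J)tn}\ge q^{(1-\delta)tM}.\qquad∎$$

#### A.2.3 The environment

In all our constructions, a state with fewer than $A$ actions repeats one of them.

For $v\in\{0,\dots,q-1\}^t$, define a probability vector $e(v)$ on $\{0,\dots,t\}$ by $e_i(v)=v_i/(tq)$ for $i\ge1$, with the remaining mass on $0$. Then
$$\sum_{i=0}^t\min\{e_i(v),e_i(v')\}\ \begin{cases}=1,&v=v',\\ \le1-1/(tq),&v\ne v'.\end{cases}\tag{3}$$

Apply Proposition A.3 with the full reading, $t=m$, $M=S-m-2$, and $\delta/2$ in place of $\delta$. Take $q=\lfloor\gamma\xi/(3m\varepsilon)\rfloor$. The states are as follows, and unspecified payments are zero.

- The fail state $\bot$ is absorbing. Copies of it bring the number of states up to $S$.
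- State $o_i$, for $0\le i\le m$, pays $1$ in criterion $i$ and moves to $\bot$.
- Variable state $j$ has actions $v\in\Sigma$. It pays $e_i(v)$ in criterion $i$ and moves to $\bot$.
- Check state $c$ has actions $a\in\Sigma^B$, with $r(c,a)=\mathbf 1[(c,a)\in x]$. A slot $b$ is drawn uniformly. The adversary then chooses, or mixes, between moving to variable $j(c,b)$ and moving to $o_i$ with $i$ drawn from $e(a_b)$.

The last rule defines a polytope whose backup takes $O(mB)=O(\log S)$ steps. Let $\mu$ be uniform on the checks. Only $r$ depends on $x$.

A policy consists of an assignment $z$ and tuples $(a_c)_c$. Its total value is
$$\sum_{i=0}^mV_i^\pi(\mu)=\operatorname*{avg}_c\mathbf 1[(c,a_c)\in x]+\gamma\operatorname*{avg}_{c,b}\sum_{i=0}^m\min\{e_i(z_{j(c,b)}),e_i(a_{c,b})\}.$$
By (3), $F=1+\gamma$ when $x=Y(z)$. When $\operatorname{val}(x)\le1-\xi$, we have $F\le1+\gamma-\gamma\xi/(mq)$.

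The gap is at least $3\varepsilon$, so a program that is $\varepsilon$-accurate for $g$ separates at level $1-\xi$. Its size is at least $q^{(1-\delta/2)m(S-m-2)}$. This is at least $(1/\varepsilon)^{(1-\delta)mS}$ for small $\varepsilon_0$ and large $S_0$. ∎

### A.3 Proof of Corollary 3.3

Apply $\mathcal T$ to the zero vector $\lceil\log(2\bar V/\varepsilon)/(1-\bar\gamma)\rceil$ times. The result is within $\varepsilon/2$ of $v^*$. Averaging against $\bar\mu$ takes at most $|\mathcal Z|$ more steps. The resulting program is $\varepsilon$-accurate for $g$, so Theorem 3.2 applies. ∎

## B Proofs for Section 4: DRC-RL with R-Contamination Uncertainty Sets

All transitions described in this appendix are nominal.

### B.1 Proof of Theorem 4.1

We give each criterion its own worst state. The values at these states will add up to a constant minus a squared distance.

Apply Proposition A.3 with the linear reading, $t=m$, $M=S-m-2$, and $\delta/2$ in place of $\delta$. We choose $q$ at the end. Put
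$$G=md^mq,\qquad u_{c,i}=\frac{\omega_c^{\,i-1}}{md^m},\qquad \bar\psi_c(v)=\frac{\psi_c(v)}G=\sum_{i=1}^mu_{c,i}\frac{v_i}q.$$
For a tuple $a$, write $\bar a_b=a_b/G$. The quantities $u_{c,i}$, $\bar\psi_c(v)$ and $\bar a_b$ all lie in $[0,1]$.

Let $\Lambda=2(1+md^m)$. We use payments in $[-\Lambda-2,1]$. A common affine rescaling maps them into $[0,1]$ and divides all gaps in $F$ by $\Lambda+3$. Unspecified payments are zero, and unspecified probability goes to the sink.

- The sink is absorbing, and $\mu$ is concentrated on it. Copies of it serve as padding.
- Variable state $j$ has actions $v\in\Sigma$. It pays $g_i=v_i/q$ for $i\ge1$. Its reward is $-\gamma'/2$ times the average of $\bar\psi_c(v)^2$ over the slots $(c,b)$ pointing at $j$, or $0$ if there are none.
- Check state $c$ has actions $a\in\Gamma^B$. It draws a uniform slot $b$ and moves to variable $j(c,b)$ with probability $\bar a_b$. Its reward is $0$ if $a$ is allowed and $-\Lambda-2$ otherwise. For $i\ge1$ it pays
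$$g_i(c,a)=-\frac{\gamma'\operatorname{avg}_b\bar a_b^2}{2\sum_{i'}u_{c,i'}}.$$
- Entry state $s_0$ pays $-\Lambda$ in criterion $0$ and moves to the variable of a uniform slot $(c,b)$.
- Entry state $s_i$, for $i\in[m]$, pays $-\Lambda$ in criterion $i$. It draws a uniform check $c$ and moves there with probability $u_{c,i}$.

Only $r$ depends on $x$. Fix a policy $(z,(a_c)_c)$ and abbreviate $\bar y_{c,b}=\bar\psi_c(z_{j(c,b)})$. Direct evaluation gives
$$U_0(s_0)=-\Lambda-\frac{\gamma'^2}2\operatorname*{avg}_{c,b}\bar y_{c,b}^2,\qquad \sum_{i=1}^mU_i(s_i)=-m\Lambda+\gamma'^2\operatorname*{avg}_{c,b}\Big(\bar a_{c,b}\bar y_{c,b}-\frac{\bar a_{c,b}^2}2\Big).$$
Adding these,
$$\sum_{i=0}^mU_i(s_i)=-(m+1)\Lambda-\frac{\gamma'^2}2\operatorname*{avg}_{c,b}(\bar a_{c,b}-\bar y_{c,b})^2.\tag{4}$$
Since $U_i(\mu)=0$, identity (1) shows that the policy's total value is $\kappa\sum_i\min_sU_i(s)$.

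**If $x=Y(z)$.** Play $z$ and the tuples $y_c(z)$. Every state other than $s_i$ has $|U_i|\le\Lambda/2$, while $U_i(s_i)\le-\Lambda/2$. So $s_i$ minimizes $U_i$, and (4) gives $F\ge-\kappa(m+1)\Lambda$.

**If $\operatorname{val}(x)\le1-\xi$.** We always have $\min_sU_i(s)\le U_i(s_i)$. If a policy uses a tuple that is not allowed at some $c$, then
$$\min_sU_0(s)\le U_0(c)\le-\Lambda-2\le U_0(s_0)-1.$$
Otherwise at least a $\xi$ fraction of the squares in (4) are at least $G^{-2}$. In both cases,
$$F\le-\kappa(m+1)\Lambda-\frac{\kappa\gamma'^2\xi}{2G^2}.$$

After rescaling, the gap is $c_0/q^2$ for a constant $c_0>0$. Take $q=\lfloor\sqrt{c_0/(3\varepsilon)}\rfloor$. Proposition A.3 gives size at least $q^{(1-\delta/2)m(S-m-2)}$, which proves the theorem for small $\varepsilon_0$ and large $S_0$.

For the objective $V_0-\sum_{i\ge1}V_i$, negate the payments $g_1,\dots,g_m$ at variable and check states, and enlarge the rescaling interval to $[-\Lambda-2,\Lambda]$. For $i\ge1$, state $s_i$ minimizes $U_i$ under every policy. The same argument then applies with a different additive constant. ∎

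### B.2 Proof of Theorem 4.2

#### B.2.1 The upper bound

Put $\lambda_0=1$. Since $0\le\min_sU_i^\pi(s)\le U_i^\pi(\mu)$, identity (1) gives
$$F_0\le F\le(1+\kappa)F_0,\qquad\text{where }F_0=\max_\pi\sum_{i=0}^m\lambda_iU_i^\pi(\mu).$$

Next, let $U_i^*$ be the optimal nominal value of criterion $i$ at discount $\gamma'$. One policy attains it at all states, so $\max_\pi V_i^\pi(\mu)=U_i^*(\mu)+\kappa\min_sU_i^*(s)$. All values are nonnegative, so
$$F_1\le F\le(m+1)F_1,\qquad\text{where }F_1=\max_i\lambda_i\max_\pi V_i^\pi(\mu).$$

Value iteration from zero approximates both $F_0$ and $F_1$ from below, within $\varepsilon$, in the stated number of steps. ∎

#### B.2.2 A consistency problem with a large gap

**Proposition B.1.** *Fix $\delta=1/J$ for an integer $J\ge4$. Let $q=2^{4J}$ and $\Sigma=\Gamma=[q]$, and let each $\psi_c$ be the identity. For all large $N$, there is a system with $n=N\lceil\log_2N\rceil$ variables and $B=8J^2\lceil\log_2N\rceil$ for which separating at level $3\delta$ requires size $2^{\Omega(n)}$.*

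*Proof.* Let $w=\lfloor8^{-8J}N/(16J^2)\rfloor$, so that $2wB/n\le8^{-8J}$. Note that $q^{\delta B}=2^{4B}$.

**Wiring and positive inputs.** Choose the pointers independently and uniformly. Reveal the slots of $t\le2w$ given checks one at a time. Each repeats an earlier variable with conditional probability at most $8^{-8J}$. So at least $\delta tB/8$ repeats occur with probability at most $2^{tB}8^{-tB}=4^{-tB}$.

There are at most $N^t\le2^{tB}$ choices of checks, and $\sum_{t\ge1}2^{-tB}<1$. We may therefore fix pointers such that any $t\le2w$ checks see at least $(1-\delta/8)tB$ variables. For uniform $z$ and $|K|\le2w$, it follows that
$$\Pr[K\subseteq Y(z)]\le\big(q^{-B}2^{B/2}\big)^{|K|}.$$

**Negative inputs.** Let $W$ be $p$-random with $p=q^{-B}2^{2B}$. Call $c$ *lucky* for $z$ if $W$ allows a tuple at $c$ that agrees with $y_c(z)$ in at least $\delta B$ slots. This has probability at most $p\,2^Bq^{(1-\delta)B}=2^{-B}$.

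The probability that some $z$ has at least $\delta N$ lucky checks is at most
$$q^n2^N2^{-\delta NB}=2^{N-4Jn}\le1/2.$$
Otherwise $\operatorname{val}(W\cup K)\le3\delta$ for all $|K|\le w\le\delta N$. Indeed, the lucky checks, the checks touched by $K$, and the remaining checks each contribute at most $\delta$.

**Applying Lemma A.2.** Take $\ell=N^2$. Then $R\le N^3/p\le q^B2^{-B}$, so $\rho\le2^{-Bw/2}=2^{-\Omega(n)}$. The second term in the lemma is $2^{N^2-O(N\log N)}$. ∎

#### B.2.3 The lower bound

Put $h=m+1$ and take a small $\delta=1/J\le\min\{\gamma',1/4\}$.

Say that an action *yields $y_i$ and forwards weight $\eta$ to a distribution $\nu$* if playing it at $s$ gives
$$U_i(s)=y_i+\eta\,U_i(\nu).$$
Every $\eta\in[0,\gamma']$ can be realized. Move according to $\nu$ with probability $\vartheta=\eta(1-\gamma')/(\gamma'(1-\eta))$, stay at $s$ otherwise, and pay $(1-\gamma'+\gamma'\vartheta)y_i$ in criterion $i$.

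Take the system of Proposition B.1. We build one copy of the following gadget for each criterion. That criterion is the *owner* of the copy, and the other criteria are its *guests*.

| State | Action | Yield to owner | Yield to each guest | Forwards |
|---|---|---|---|---|
| Cell $(j,v)$, for $v\in[q]$ | on | $h\delta^{-3}$ | $1$ | weight $0$ |
| Cell $(j,v)$ | off | $1$ | $2/\delta$ | weight $0$ |
| Pair $(j,\{v,v'\})$, for $v\ne v'$ | single | $1$ | $0$ | weight $\delta$, uniformly to its two cells |
| Check $c$ | $a\in[q]^B$ | $\mathbf 1[(c,a)\in x]$ | $\mathbf 1[(c,a)\in x]$ | weight $\delta^2$, to cell $(j(c,b),a_b)$ for uniform $b$ |

The initial state $s^\circ$ yields $0$ and forwards weight $\delta$ uniformly to all $hN$ checks. There are $\Theta(n)$ states and $N^{O(1)}$ actions. Given $S$, take the largest $N$ that fits, and pad with absorbing states that yield $1$ in every criterion. Then $n=\Theta(S)$.

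Fix a policy. In the copy owned by $i$, let $f_i$ be the fraction of slots whose selected cell is on. A check with a fraction $f$ of such slots has owner value in $[hf/\delta,\ hf/\delta+2]$ and guest values in $[0,2]$. Hence
$$f_i\le U_i(s^\circ)\le f_i+2\delta.\tag{5}$$

**If $x\supseteq Y(z)$.** In every copy, turn on exactly the cells $(j,z_j)$, and play $y_c(z)$ at check $c$. Then $f_i=1$. Every pair contains an off cell, and every chosen tuple is allowed. So $U_i\ge1$ at every state for every $i$. By (1),
$$V_i(s^\circ)\ge1+\kappa\quad\text{for all }i,\qquad\text{and so}\qquad F\ge h(1+\kappa).\tag{6}$$

**If $\operatorname{val}(x)\le3\delta$.** Call criterion $i$ *live* if $\min_sU_i(s)>2\delta$. If no criterion is live, then (1) and (5) bound the total value by $h(1+2\delta+2\kappa\delta)$.

Suppose instead that $i'$ is live, and consider a copy owned by some $i\ne i'$. A pair with both cells on would have guest value $\delta$. A check playing a tuple that is not allowed would have guest value at most $2\delta$. Since $i'$ is a live guest, neither occurs.

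The on cells of this copy therefore form a partial assignment. Under any extension of it, every slot counted by $f_i$ is good. Thus $f_i\le3\delta$ for all $i\ne i'$. Using $V_i(s^\circ)\le(1+\kappa)U_i(s^\circ)$ and (5), the total value is at most $(1+\kappa)(1+5h\delta)$. Altogether,
$$F\le\max\{h(1+2\delta+2\kappa\delta),\ (1+\kappa)(1+5h\delta)\}.\tag{7}$$

As $\delta\to0$, the ratio of the bounds in (6) and (7) tends to
$$\frac{h(1+\kappa)}{\max\{h,1+\kappa\}}=\alpha^*.$$
Fix $\delta$ so that this ratio exceeds $\alpha$. Divide all payments by the constant $h\delta^{-3}$, which puts them in $[0,1]$. For a small constant $\varepsilon_0$, a program of ratio $\alpha$ and slack $\varepsilon_0$ then separates at level $3\delta$. Proposition B.1 gives size $2^{\Omega(S)}$. ∎

### B.3 Proof of Theorem 4.3

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a left-regular bipartite graph in which each edge carries a map from left labels to right labels. A labeling satisfies an edge if that map sends the label of its left end to the label of its right end. For every $\delta>0$, there are constant-size label sets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges.

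Regard right vertices as variables, left vertices as checks and edges as slots. Each left label induces a tuple of right labels, and we let $x$ consist of these tuples. Then $\operatorname{val}(x)$ is the largest fraction of edges that can be satisfied. A fully satisfiable instance has $x\supseteq Y(z)$ for some $z$.

Build the environment of Section B.2.3, with only the allowed tuples as check actions. It has polynomial size and rational data. The proofs of (6) and (7) use no property of the wiring, so both bounds apply. Bound (7) extends to mixtures by averaging. The theorem follows with $\tau=(1+\kappa)\delta^3/h$. ∎

## C Proof for Section 5: On the Intractability of Policies with Memory

Let $t=\lceil3/\delta\rceil$ and $M=\lfloor m/(t+1)\rfloor$, so that $tM\ge(1-\delta/2)m$ for large $m$. Apply Proposition A.3 with the full reading and $\delta/4$ in place of $\delta$. Take $q=\lfloor\gamma\xi/(3t\varepsilon)\rfloor$. Let $p_j$ be the fraction of slots that point at variable $j$.

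The states are an initial state, the $N$ checks and a fail state. The initial state pays nothing, and from it the adversary may choose any distribution on the checks. Check $c$ has actions $a\in\Sigma^B$, pays $r(c,a)=\mathbf 1[(c,a)\in x]$, and moves to the fail state.

For each $j\in[n]$ and $0\le i\le t$, use one constraint with
$$g_{j,i}(c,a)=p_j\min\big(\{e_i(a_b):j(c,b)=j\}\cup\{1\}\big),$$
where $e$ is as in (3). The remaining constraints are zero.

Under a deterministic policy, each check is reached by only one history. Such a policy therefore amounts to a choice of tuples $(a_c)_c$, with or without memory. Its total value is
$$\gamma\min_c\mathbf 1[(c,a_c)\in x]+\gamma\sum_{j:\,p_j>0}p_j\sum_{i=0}^t\ \min_{(c,b):\,j(c,b)=j}e_i(a_{c,b}).$$
The second term is always at most $\gamma$. If $x=Y(z)$, the tuples $y_c(z)$ give a total of $2\gamma$.

Now suppose $\operatorname{val}(x)\le1-\xi$. If some chosen tuple is not allowed, the total is at most $\gamma$. Otherwise, call a variable *split* if two slots pointing at it carry different symbols. Assign each variable that is not split its common symbol. Every bad slot then points at a split variable, so the split variables have total weight $\sum p_j\ge\xi$. By (3), the total value is at most $2\gamma-\gamma\xi/(tq)$.

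The gap is at least $3\varepsilon$. Proposition A.3 therefore gives size at least $q^{(1-\delta/4)tM}$, which is at least $(1/\varepsilon)^{(1-\delta)m}$ for small $\varepsilon_0$. ∎
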